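# Sharp Dimension Bounds for Set-Dependent Aggregation with Min–Max Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

What a person picks often depends on what else is offered. Set-dependent aggregation (Rosenfeld et al., 2020) models this by summing several item scores, each adjusted to the choice set. On $N$ items, the known guarantee uses $O(2^N)$ scores to express arbitrary behavior.

Here we ask how far this can be improved for mechanisms that see a set only through its lowest and highest score. We allow arbitrary item scores and real coefficients, and consider all sets of at least three items. For contextual concavity, midrange loss aversion and linear range weights, $\Theta(2^N/\sqrt N)$ scores are necessary and sufficient. For range weights with an integer exponent of at least two, the answer is $\Theta(2^N/N)$. Every polynomial min–max mechanism whose predictions can depend on context has one of these two rates. No min–max mechanism goes below order $2^N/N^{3/2}$, and a learned weight function comes within a factor $\log N$ of this. The rates hold for exact representation and for any fixed worst-case error below $1/2$.

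## 1. Introduction

A platform that presents alternatives to its users also shapes how they compare them. Adding an item that nobody buys can reverse the ranking of two others. Predictors that score each item separately obey the *Independence of Irrelevant Alternatives* (IIA), and so cannot express such reversals.

Rosenfeld, Oshiba and Singer (2020) address this with *set-dependent aggregation*. Items are scored along $\ell$ latent dimensions. Each score is compared to a reference point and weighted, and both operations depend on the set. Their approximation theorem, which builds on Ambrus & Rozen (2015), states that $\ell=5k+1$ dimensions can match a predictor that switches its score function on $k$ regions of choice sets. With $N$ items and one region per set, $5\cdot2^N$ dimensions express any behavior.

This leaves two questions. One dimension has $N$ parameters, so can it serve many sets at once? And the guarantee treats all eligible mechanisms alike, so does the choice of mechanism matter? We answer both for mechanisms based on the minimum and maximum, which include five of the behavioral models that Rosenfeld et al. unify. Our contributions are:

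- **Smaller aggregators.** With real coefficients and on sets of at least three items, these models can serve order $\sqrt N$ sets per dimension. Some can serve order $N$.
- **Matching lower bounds.** The first rate is optimal for additive mechanisms and for loss aversion, and the second for the remaining polynomial mechanisms that escape IIA. The lower bounds hold for every base class of scores, and already for error $0.49$.
- **A criterion for inductive bias.** For polynomial mechanisms, one mixed derivative decides between the rates. Weighting by the squared range instead of the range saves a factor of order $\sqrt N$.

**Paper organization.** Sec. 1.1 reviews earlier work, Sec. 2 sets up the model, Sec. 3 states the results, and Sec. 4 concludes. Lower bounds are proved in Appendix A and upper bounds in Appendix B.

### 1.1. Related material

Kalai et al. (2002) ask how many orderings explain a choice function when any one ordering may be invoked on each set. The worst-case answer is $N-1$. The closest work to ours is Ambrus & Rozen (2015), who fix a rule for combining utilities and repair IIA violations one at a time with a five-score *triple basis*. A choice function can have order $2^N$ violations. We know of no earlier $o(2^N)$ bound for these mechanisms, and of no matching lower bound. Dimension bounds for set networks (Wagstaff et al., 2022; Syed et al., 2026) concern continuous domains and unrestricted decoders, and do not apply here.

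Several of our tools are borrowed. The alternating-sum argument for parity is from Minsky & Papert (1969). Counting sparse threshold polynomials is standard (see O'Donnell & Servedio, 2008). Hamming-code partitions go back to Lupanov's work on circuit synthesis, and the partition of a cube into shortest paths to Ramras (1992). Replacing derivatives by finite differences is the device behind border rank, and the rescaling in Lemma 5 is in the spirit of Draisma (2008).

## 2. Model

Let $\mathcal X=\{1,\dots,N\}$, and let $\mathcal S$ contain all subsets with at least three items. A *choice function* $c$ picks $c(s)\in s$ for each $s\in\mathcal S$.

**Definition 1.** A **min–max mechanism** is a real function $\psi(t,a,b)$ defined for $a\le t\le b$. An **aggregator** of dimension $\ell$ is
$$g(x|s)=\sum_{i=1}^{\ell}v_i\,\psi\Big(f_i(x),\ \min_{s}f_i,\ \max_{s}f_i\Big),\qquad v_i\in\mathbb R,\quad f_i:\mathcal X\to\mathbb R .$$
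It predicts $\operatorname{argmax}_{x\in s}g(x|s)$, with ties going to the smallest item.

The scores $f_i$ are unrestricted, which is the same as being linear in one-hot features. Our lower bounds therefore apply to any base class.

**Definition 2.** $\ell_\psi(N,\varepsilon)$ is the least $\ell$ such that, for every choice function and every distribution on $\mathcal S$, some aggregator of dimension $\ell$ has 0/1 error at most $\varepsilon$.

In particular, $\ell_\psi(N,0)$ dimensions represent every choice function exactly.

### 2.1. Types of mechanisms

**Definition 3.** A mechanism is:

1. **additive** if $\psi=\psi_1(t,a)+\psi_2(t,b)+\psi_0(a,b)$. It is also **curved** if $\psi_1$ is $C^2$ near a point with $a<t$ at which $\partial_t\partial_a\psi_1\ne0$, or if the analogous condition holds for $\psi_2$ at a point with $t<b$;
2. **kinked** if $\psi=\mu\big(t-\frac{a+b}2\big)$, where $\mu(z)=\mu_1z+\mu_2|z|$ and $\mu_2\neq0$;
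3. **coupled** if it is $C^3$ near a point with $a<t<b$ at which $\partial_t\partial_a\partial_b\psi\ne0$.

Table 1 classifies the min–max models in Table 2 of Rosenfeld et al. The types follow by differentiation, and the last column follows from Sec. 3.

| Model | $\psi$ | Type | $\ell_\psi$ |
|---|---|---|---|
| CCM (Kivetz et al., 2004) | $(t-a)^\rho$, $0<\rho<1$ | curved additive | $\Theta(2^N/\sqrt N)$ |
| Kaneko & Nakamura (1979) | $\log(t-a)$, any finite value at $t=a$ | curved additive | $\Theta(2^N/\sqrt N)$ |
| LAM (Kivetz et al., 2004) | $\mu(t-\frac{a+b}2)$ | kinked | $\Theta(2^N/\sqrt N)$ |
| Tversky (1969), $\rho=1$ | $(b-a)\,t$ | curved additive | $\Theta(2^N/\sqrt N)$ |
| Tversky, $\rho=2,3,\dots$ | $(b-a)^\rho\,t$ | coupled | $\Theta(2^N/N)$ |
| Tversky, non-integer $\rho>0$ | $(b-a)^\rho\,t$ | coupled | $\Omega(2^N/N^{3/2})$, $O(2^N/N)$ |
| NCCM (Kivetz et al., 2004) | $(b-a)^{1-\rho}(t-a)^\rho$, $0<\rho<1$ | coupled | $\Omega(2^N/N^{3/2})$, $O(2^N/N)$ |

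*Table 1: Dimension required for any fixed error $\varepsilon<1/2$.*

**Coefficients.** Real coefficients appear in the set-dependent representation model of Rosenfeld et al. and in their approximation proof. In Tversky's model they can be absorbed into the scores, since scaling $f$ by $\alpha$ scales its term by $\operatorname{sign}(\alpha)|\alpha|^{1+\rho}$. For the other rows, our upper bounds do use negative coefficients.

**Pairs.** We exclude pairs because LAM and NCCM cannot express a cycle on them. If $\psi$ has a triple basis, each pair can be corrected separately, so the upper bounds extend to pairs with $O(N^2)$ further dimensions.

## 3. Theoretical Analysis

Throughout, $\varepsilon\in[0,1/2)$ is fixed and $N\to\infty$. Implied constants may depend on $\varepsilon$ and $\psi$, except that those in Theorem 3 do not depend on $\psi$.

### 3.1. Fixed mechanisms

Consider a user who faces sets containing items $1,2,3$. She picks item 1 when an even number of items is missing from the set, and item 2 otherwise. We call this the *parity rule*.

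**Theorem 1.** *If $\psi$ is curved additive or kinked, then*
$$\ell_\psi(N,\varepsilon)=\Theta\big(2^N/\sqrt N\big).$$
*For every additive or kinked $\psi$, representing the parity rule requires $\ell\ge\frac14\binom{N-3}{\lfloor (N-3)/2\rfloor}$.*

In these mechanisms, one dimension contributes to the comparison of two items along only a few chains of nested sets. The rate is the number of chains needed to cover all sets. Coupled mechanisms escape this limit.

**Theorem 2.** *If $\psi$ is coupled, then $\ell_\psi(N,\varepsilon)=O(2^N/N)$. If $\psi$ is a polynomial, then $\ell_\psi(N,\varepsilon)=\Omega(2^N/N)$. This lower bound holds for every fixed $\varepsilon<1$.*

The construction lets eight dimensions serve order $N$ sets of equal size. Unlike triple bases, these modules interfere with each other. The main step shows that the interference is an invertible linear map, and so can be undone.

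Together, the theorems classify all polynomial mechanisms.

**Corollary 1.** *For a polynomial $\psi$, exactly one of the following holds:*

1. *$\partial_t\partial_a\psi\equiv\partial_t\partial_b\psi\equiv0$. Then predictions obey IIA and $\ell_\psi(N,\varepsilon)=\infty$.*
2. *Case 1 fails but $\partial_t\partial_a\partial_b\psi\equiv0$. Then $\ell_\psi(N,\varepsilon)=\Theta(2^N/\sqrt N)$.*
3. *$\partial_t\partial_a\partial_b\psi\not\equiv0$. Then $\ell_\psi(N,\varepsilon)=\Theta(2^N/N)$.*

### 3.2. Learned mechanisms

We next let the mechanism depend on the choice function. Some restriction is needed for a lower bound. A weight that may be an arbitrary function of the whole set can store $c$, and then two dimensions suffice by Eq. (2) below.

**Theorem 3.** *There are a choice function and a distribution on which error $\varepsilon$ requires dimension $\Omega(2^N/N^{3/2})$ under every min–max mechanism. Conversely, each choice function is represented in dimension $O(2^N\log N/N^{3/2})$ by $\psi=w(b-a)\,t$, for some $w$ depending on that choice function.*

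### 3.3. The cost of a region

A *$k$-region predictor*, the benchmark of Rosenfeld et al., has gates $f'_1,\dots,f'_k$ and scores $f_0,\dots,f_k$. It maximizes $f_i$ for the largest $i$ such that $f'_i>0$ on all of $s$, and maximizes $f_0$ if there is no such $i$. For the mechanisms of Theorem 1, the linear dependence on $k$ is necessary even with very few items.

**Corollary 2.** *For infinitely many $k$ there is a $k$-region predictor on $O(\log k)$ items whose exact representation requires $\ell\ge k/8$ under every additive or kinked mechanism.*

## 4. Conclusions

For the models in Table 1, the worst-case guarantee for set-dependent aggregation improves by a polynomial factor in $N$, and by no more. The factor depends on how the two ends of the range interact. Our bounds leave a gap of $\sqrt N$ for NCCM and non-integer range exponents, and a gap of $\log N$ for learned weights. We do not treat mean-based reference points, or upper bounds with nonnegative coefficients outside Tversky's model.

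## A. Lower Bounds

### A.1. Results we use

**Fact 1** (Sauer, 1972). If $G$ ranges over a $V$-dimensional space of real functions on $m$ points, then $\mathbb 1[G\ge0]$ takes at most $\binom m{\le V}$ values.

**Fact 2** (Warren, 1968; Pollack & Roy, 1993). Any $J$ polynomials of degree at most $\Delta$ in $V\le J$ real variables attain at most $(8e\Delta J/V)^V$ sign vectors in $\{-,0,+\}^J$.

### A.2. What one dimension contributes

Let $Z=\mathcal X\setminus\{1,2,3\}$ and $n=N-3$. For $T\subseteq Z$ define
$$G(T)=g(1|\mathcal X\setminus T)-g(2|\mathcal X\setminus T).$$
If $g$ predicts item 1 then $G(T)\ge0$, and if it predicts item 2 then $G(T)<0$. By Möbius inversion,
$$G(T)=\sum_{U\subseteq T}\hat G(U),\qquad \hat G(U)=\sum_{T\subseteq U}(-1)^{|U|-|T|}G(T).\tag{1}$$

**Lemma 1.** *For each $d$, at most $\omega\ell$ sets $U$ of size $d$ have $\hat G(U)\ne0$. Here $\omega=2$ for additive mechanisms, $\omega=4$ for kinked mechanisms, and $\omega=n+1$ in general.*

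*Proof.* It suffices to treat a single score $f$. Sort the items by $f$, breaking ties arbitrarily. Let $z_1,z_2,\dots$ be the items preceding all of $1,2,3$, listed from the bottom. Let $z'_1,z'_2,\dots$ be the items following all three, listed from the top. Put $U_{ij}=\{z_1,\dots,z_i,z'_1,\dots,z'_j\}$.

Given $T$, take $i$ and $j$ maximal with $U_{ij}\subseteq T$. The minimum of $f$ on $\mathcal X\setminus T$ is a number $a_i$ depending only on $i$, and the maximum is a number $b_j$ depending only on $j$. The $a_i$ are nondecreasing and the $b_j$ are nonincreasing. Thus $G(T)=\Gamma(i,j)$, where
$$\Gamma(i,j)=\psi(f(1),a_i,b_j)-\psi(f(2),a_i,b_j).$$
By telescoping, $\hat G$ is supported on the sets $U_{ij}$, and
$$\hat G(U_{ij})=\Gamma(i,j)-\Gamma(i-1,j)-\Gamma(i,j-1)+\Gamma(i-1,j-1),$$
with $\Gamma=0$ at negative indices. At most $n+1$ pairs have $i+j=d$, which proves the general bound.

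For additive $\psi$, this difference vanishes when $i,j\ge1$. Only $(d,0)$ and $(0,d)$ remain.

For kinked $\psi$ and $i,j\ge1$, it vanishes unless $2f(1)$ or $2f(2)$ lies in the open interval $(a_{i-1}+b_j,\ a_i+b_{j-1})$. The interval for $(i+1,j-1)$ starts where the one for $(i,j)$ ends, so the intervals with $i+j=d$ are disjoint. Hence at most two further pairs contribute. ∎

**The parity rule.** If $g$ represents the parity rule, then $(-1)^{|T|}G(T)\ge0$, with strict inequality for odd $|T|$. By Eq. (1), $\hat G(U)\ne0$ for every nonempty $U$. Lemma 1 with $d=\lfloor n/2\rfloor$ gives the explicit bound in Theorem 1.

**Proof of Corollary 2.** Let $d=\lfloor n/3\rfloor$. For each $U\subseteq Z$ with $1\le|U|\le d$, use a gate that is positive exactly outside $U$. Give larger sets $U$ higher priority. The score attached to $U$ selects item 1 if $|U|$ is even and item 2 otherwise, and $f_0$ selects item 1.

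This predictor follows the parity rule whenever $|T|\le d$. As above, $\hat G(U)\neq0$ for all $U$ of size $d$, so $4\ell\ge\binom nd$. Up to level $d$, each binomial coefficient is at least twice the previous one. Hence $\binom nd\le k\le2\binom nd$, which gives $\ell\ge k/8$ and $N=O(\log k)$. ∎

### A.3. Lower bounds in Theorems 1 and 3

We show that a small aggregator has a sparse expansion, and that sparse expansions cannot approximate random labels.

Let $m=2^n$ and $\gamma=\frac12-\varepsilon$. Choose $\eta\in(0,1)$ with $2\eta\log(e/\eta)\le\gamma^2$, and suppose that
$$\omega\ell\le\frac{\eta^{3/2}m}{4\sqrt n}.$$
By Chebyshev's inequality, at most $\eta m/4$ sets $U$ have $\big||U|-n/2\big|>\sqrt{n/\eta}$. The other sets have at most $3\sqrt{n/\eta}$ different sizes. By Lemma 1, $\hat G$ therefore has at most $\eta m$ nonzero entries.

Choosing the support and applying Fact 1, the number of possible functions $\mathbb 1[G\ge0]$ is at most
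$$\binom m{\le\eta m}^2\le(e/\eta)^{2\eta m}\le e^{\gamma^2m}.$$
This count covers all mechanisms with the given $\omega$ at once.

Label each set $\mathcal X\setminus T$ independently and uniformly by item 1 or 2, and take the uniform distribution on these sets. By Hoeffding's inequality, a fixed function $\mathbb 1[G\ge0]$ matches a $1-\varepsilon$ fraction of the labels with probability at most $e^{-2\gamma^2m}$. So for some labeling, every aggregator under consideration has error above $\varepsilon$.

Taking $\omega\le4$ gives $\Omega(2^N/\sqrt N)$. Taking $\omega=n+1$ gives $\Omega(2^N/N^{3/2})$. ∎

### A.4. Lower bound in Theorem 2

Let $\gamma=1-\varepsilon$, $\eta=\gamma/16$ and $\ell=\lfloor\eta2^N/(N+1)\rfloor$. An aggregator has $V=\ell(N+1)$ parameters, and $\eta2^{N-1}\le V\le\eta2^N$ for large $N$.

Fix the order in which each score sorts the items, in one of $(N!)^\ell\le N^V$ ways. Predictions are then determined by the signs of at most $N^22^N$ differences $g(x|s)-g(x'|s)$. Each is a polynomial in the parameters, of degree at most $\Delta=\deg\psi+1$. By Fact 2, for large $N$ the number of predictors is at most
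$$N^V(16e\Delta N^2/\eta)^V\le N^{4\eta2^N}.$$

Draw each $c(s)$ independently and uniformly from $s$, and use the uniform distribution on $\mathcal S$. For large $N$, a predictor with accuracy at least $\gamma$ is correct on at least $\gamma2^{N-1}$ sets of size at least $N/3$. For a fixed predictor this has probability at most $2^{2^N}(3/N)^{\gamma2^{N-1}}$. The union bound over all predictors is
$$\big(2\cdot3^{\gamma/2}N^{-\gamma/4}\big)^{2^N},$$
which tends to zero. ∎

## B. Upper Bounds

It suffices to represent an arbitrary choice function $c$ exactly. Each construction groups the choice sets into families, and serves each family with a constant number of dimensions. Assume $N\ge8$.

### B.1. A common reduction

An *array* is a real function of the pairs $(x,s)$ with $x\in s\in\mathcal S$. It *selects* $y$ on $s$ if $y$ is its unique maximizer there. It has *cost* at most $\ell$ if it is a limit of aggregators of dimension $\ell$.

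Cost is subadditive, and a bound on cost is preserved by scaling and by limits. Selection is an open condition. Hence an array of cost $\ell$ that selects $c(s)$ on every $s$ yields an aggregator of dimension $\ell$ that does the same.

Split $\mathcal X$ into four *blocks* of nearly equal size. Call a set *regular* if it meets all four. At most $8\cdot2^{3N/4}$ sets are irregular. A *patch* for $y\in A\in\mathcal S$ is an array that selects $y$ on $A$ and vanishes on all sets not contained in $A$.

**Lemma 2.** *Suppose an array of cost $\ell$ selects $c(s)$ on all regular sets, and all patches exist at cost $O(N)$. Then $c$ is represented in dimension $\ell+O(N2^{3N/4})$.*

*Proof.* Visit the irregular sets $A\in\mathcal S$ in order of decreasing size, and add a sufficiently large multiple of a patch for $c(A)\in A$. Apart from $A$, this changes only proper subsets of $A$. These are irregular and are visited later. ∎

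A convenient array that selects $c(s)$ everywhere is
$$2x\,c(s)-x^2=c(s)^2-(x-c(s))^2.\tag{2}$$
It is a sum of eight arrays $h(x)\tau(s)$, where each $h$ is supported on one block. We extend $\tau$ arbitrarily to all subsets and expand it in the functions
$$e_A(s)=\mathbb 1[s\subseteq A],\qquad A\subseteq\mathcal X.$$
These form a basis, since their matrix is triangular with unit diagonal.

Finally, a *ladder* is a linearly ordered set $L$ of items. For $\phi:L\to\mathbb R$, let $\phi[s]$ be the value of $\phi$ at the last item of $s\cap L$, or $0$ if $s\cap L$ is empty. We use two observations:

- Every $\phi$ is a difference $\alpha-\alpha'$ of increasing functions. If $s$ meets $L$, then $\alpha[s]=\max_{s\cap L}\alpha$.
- If $\phi$ is the indicator of an initial segment $I$ of $L$, and $s$ meets $L$, then $\phi[s]=\mathbb 1[s\cap L\subseteq I]$.

### B.2. Upper bound in Theorem 2

We first show that a coupled mechanism can multiply two ladder functions. We then write every function of $s$ as a sum of $O(2^N/N)$ such products on regular sets.

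**Lemma 3.** *Let $\psi$ be coupled. Partition $\mathcal X$ into ladders $L,R$ and a remainder $M$. For any $\phi:L\to\mathbb R$, $\chi:R\to\mathbb R$ and $h$ supported on $M$, the array $h(x)\phi[s]\chi[s]$ has cost at most $8$.*

*Proof.* Take $a<t<b$ from Definition 3. Write $\phi=\alpha-\alpha'$ and $\chi=\beta-\beta'$ with increasing functions. Form eight scores by making three binary choices:
$$f|_L\in\{a-\delta\alpha,\ a-\delta\alpha'\},\qquad f|_M\in\{t+\delta h,\ t\},\qquad f|_R\in\{b+\delta\beta,\ b+\delta\beta'\}.$$
Sum their terms, with a factor $-1$ for each second option chosen. For small $\delta>0$, the values on $L$ lie below those on $M$, which lie below those on $R$.

If $s$ misses $L$ or $R$, one choice has no effect and the sum is zero. Otherwise the minimum is attained in $L$ and the maximum in $R$. For $x\notin M$ the middle choice then has no effect, and the sum is again zero. For $x\in M$ the sum is a third mixed difference of $\psi$, equal to
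$$-\delta^3\,\partial_t\partial_a\partial_b\psi(t,a,b)\;h(x)\phi[s]\chi[s]+o(\delta^3).$$
Rescale and let $\delta\to0$. ∎

Lemma 3 supplies patches. Given $y\in A$, pick distinct $z,z'\in A\setminus\{y\}$. Let $L$ list $z$ followed by $\mathcal X\setminus A$, and let $R=\{z'\}$. Taking $h,\phi,\chi$ to be the indicators of $y,z,z'$ gives $\mathbb 1[x=y]\,\mathbb 1[\{z,z'\}\subseteq s\subseteq A]$.

We now define the families served by one module.

**Definition 4.** Let $z_1,\dots,z_q,z'_1,\dots,z'_q$ be distinct *moving* items outside a set $C$. For $0\le i,j\le q$ put
$$I_{ij}=C\cup\{z_{i+1},\dots,z_q\}\cup\{z'_1,\dots,z'_j\}.$$
The sets $I_{00},I_{11},\dots,I_{qq}$ form a **slide**. They have a common size $d$, and $|I_{ij}|=d+j-i$.

**Lemma 4.** *For any block $P_0$, the subsets of $\mathcal X$ can be partitioned into at most $32\cdot2^N/N$ slides whose moving items lie in $P_0$.*

*Proof.* Fix $p=\lfloor N/8\rfloor$ disjoint pairs in $P_0$. A set *splits* a pair if it contains exactly one of its items. Suppose it splits $\nu$ pairs, and let $q=2^u-1$ be the largest number of this form with $q\le\nu$. Swapping items within the first $q$ split pairs generates a copy of $\mathbb F_2^q$. Swaps do not change which pairs are split, so these copies partition all subsets.

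Let $\pi_j\in\mathbb F_2^q$ have ones in its first $j$ coordinates. The vectors $\pi_1,\dots,\pi_q$ form a basis, so some linear map $\Phi$ sends them to the $q$ distinct nonzero vectors of $\mathbb F_2^u$. The translates of $\{\pi_0,\dots,\pi_q\}$ by elements of $\ker\Phi$ then partition $\mathbb F_2^q$. Each translate swaps the pairs one after another, and so is a slide with $q+1\ge(\nu+1)/2$ members.

For a uniformly random set, $\nu$ is binomial with parameters $p$ and $1/2$. The number of slides is thus at most
$$2^N\,\mathbb E\frac2{\nu+1}\le\frac{4\cdot2^N}{p+1}\le\frac{32\cdot2^N}N.\qquad∎$$

Each set $I$ is now the member $I_{ii}$ of a unique slide. With $d=|I|$, define
$$F_I=\sum_{j=0}^q\lambda^{2dj}\,e_{I_{ij}}.$$
The weights $\lambda^{2dj}$ are the same for all members of a slide, which lets them share one module. The price is that $F_I$ also involves sets from other slides. The next lemma shows that this can be undone.

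**Lemma 5.** *For large $\lambda$, the functions $F_I$, $I\subseteq\mathcal X$, form a basis.*

*Proof.* Consider the square matrix expressing the $F_I$ in terms of the $e_J$. In row $I=I_{ii}$, the nonzero entries lie in the columns $J=I_{ij}$ and equal $\lambda^{2d(|J|-d+i)}$. Multiply this row by $\lambda^{d^2-2di}$, and multiply each column $J$ by $\lambda^{-|J|^2}$. The entry becomes
$$\lambda^{-(|J|-d)^2}=\lambda^{-(j-i)^2}.$$
The rescaled matrix tends to the identity as $\lambda\to\infty$. Rescaling preserves rank. ∎

Now let $h$ be supported on a block $H$, and call the other blocks $P_0,P_1,P_2$. Use Lemmas 4 and 5 to write $\tau=\sum_I\xi_IF_I$. Fix a slide, and define:

- $L$ to list $C\cap P_1$, then $z_q,\dots,z_1$, then all non-moving items outside $C\cup P_2$;
- $R$ to list $C\cap P_2$, then $z'_1,\dots,z'_q$, then $P_2\setminus C$;
- $M=C\setminus(P_1\cup P_2)$.

Then $I_{ij}$ is the union of $M$, an initial segment of $L$ depending on $i$, and an initial segment of $R$ depending on $j$. Let $\phi_i,\chi_j$ be the indicators of these segments. A regular set meets both $L\supseteq P_1$ and $R\supseteq P_2$, so on regular sets $e_{I_{ij}}(s)=\phi_i[s]\chi_j[s]$. Moreover, if $x\in s\cap H$ and $s\subseteq I_{ij}$, then $x\in M$.

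On regular sets, the slide's contribution to $h(x)\tau(s)$ is therefore
$$h(x)\mathbb 1[x\in M]\cdot\Big(\sum_i\xi_{I_{ii}}\phi_i\Big)[s]\cdot\Big(\sum_j\lambda^{2dj}\chi_j\Big)[s].$$
This has cost at most $8$ by Lemma 3. Summing over slides and over the eight parts of Eq. (2) gives cost $O(2^N/N)$. Lemma 2 completes the proof. ∎

### B.3. Upper bound in Theorem 1

We use the theorem of de Bruijn et al. (1951): the subsets of a $p$-element set can be partitioned into $\binom p{\lfloor p/2\rfloor}$ chains, each growing by one item at a time. For a block $H$, apply it to $\mathcal X\setminus H$, and adjoin each subset of $H$ to each chain. This partitions all sets into $O(2^N/\sqrt N)$ chains, each having a constant intersection with $H$. We call these the *$H$-chains*.

**Curved additive mechanisms.** The term $\psi_0$ does not affect predictions, so we drop it. Replacing $\psi(t,a,b)$ by $\psi(-t,-b,-a)$ leaves the class of aggregators unchanged, so we may assume that $\psi_1$ is the curved term.

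**Lemma 6.** *For any $y\in A\subseteq\mathcal X$, the array $E_{y,A}=\mathbb 1[x=y]\,e_A(s)$ has cost $O(N)$.*

*Proof.* By curvature, there are $a'<a<t<t'$ such that the mixed difference $\kappa$ of $\psi_1$ over $\{t,t'\}\times\{a,a'\}$ is nonzero. Take four scores that equal $a$ on $A\setminus\{y\}$, equal $t$ or $t'$ at $y$, and are constantly $a$ or constantly $a'$ outside $A$. Their alternating sum is
$$W_A=\kappa\,\mathbb 1[x=y]\,\mathbb 1[s\not\subseteq A]+\kappa'\,\mathbb 1[x\notin A]\,\mathbb 1[y\in s].$$
Here $\kappa'$ is a mixed difference of $\psi_2$ that does not depend on $A$.

Since $|s|\ge3$, for $z\ne y$ we have
$$W_{\{y\}}-W_{\{y,z\}}=\kappa'\,\mathbb 1[x=z]\,\mathbb 1[y\in s].$$
Subtracting these arrays from $W_A$ for all $z\notin A$ shows that $\mathbb 1[x=y]\mathbb 1[s\not\subseteq A]$ has cost $O(N)$. The case $A=\{y\}$ gives $\mathbb 1[x=y]$, and $E_{y,A}$ is the difference of the two. ∎

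Lemma 6 supplies patches. It also shows that any array depending only on $x$ and $s\cap H$ has cost $O(N^22^{|H|})$, because such an array is a combination of the $E_{y,A}$ with $A\supseteq\mathcal X\setminus H$.

Let $h$ be supported on $H$, and expand $\tau=\sum_A\xi_Ae_A$. Fix an $H$-chain, and let $M$ be its intersection with $H$. Order $L=\mathcal X\setminus M$ so that $A\setminus M$ is an initial segment for every $A$ in the chain. On regular sets, the chain's contribution to $h(x)\tau(s)$ is then
$$h(x)\mathbb 1[x\in M]\,\phi[s]\tag{3}$$
for some $\phi=\alpha-\alpha'$ with $\alpha,\alpha'$ increasing.

Take $a<t$ from Definition 3, and form the alternating sum over the four scores with
$$f|_L\in\{a-\delta\alpha,\ a-\delta\alpha'\},\qquad f|_M\in\{t+\delta h,\ t\}.$$
Divide by $-\delta^2\partial_t\partial_a\psi_1(t,a)$. As in Lemma 3, the $\psi_1$ part converges to (3) as $\delta\to0$.

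The $\psi_2$ part vanishes if $s$ misses $M$, and otherwise the maximum is attained in $s\cap M$. This part thus depends only on $x$ and $s\cap H$, and so does its sum over all $H$-chains. For each $\delta$, subtract that sum at cost $O(N^22^{|H|})$. Then let $\delta\to0$.

The resulting array equals $h(x)\tau(s)$ on regular sets and has cost $O(2^N/\sqrt N)$. Eq. (2) and Lemma 2 complete the proof. ∎

**Kinked mechanisms.** Here we use the kink to test for equality.

**Lemma 7.** *Let $\psi$ be kinked. Let $A_j=M\cup\{z_1,z'_1,\dots,z_j,z'_j\}$ for $1\le j\le q$, where the listed items are distinct and lie outside $M$. For any $y_j\in M$ and $\xi_j\ge0$, the array*
$$\sum_{j=1}^q\xi_j\,\mathbb 1[x=y_j]\,\mathbb 1\big[\{z_j,z'_j\}\subseteq s\subseteq A_j\big]$$
*has cost at most $3$.*

*Proof.* Rescale so that all $\xi_j\le1$. Let $B=10N$, and let $K$ be sufficiently large. For $\sigma\in\{-1,0,1\}$, put $f_\sigma(x)=3x+\sigma$ on $M$, and
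$$f_\sigma(z_j)=-K-2Bj,\qquad f_\sigma(z'_j)=K+2Bj+2(3y_j+1-\xi_j).$$
Give items outside $A_q$ the value $-K-2B(q+1)$, treating them as $z_{q+1}$. Combine the three scores with coefficients $1,-2,1$.

If $s$ lies inside $M$ or misses $M$, the terms do not depend on $\sigma$. If $s$ meets $M$ and only one of the two sides, then $f_\sigma(x)$ minus the midrange is affine in $\sigma$, and has constant sign for large $K$. In both cases the combination vanishes.

Otherwise, let $i$ and $j$ be the largest indices with $z_i,z'_j\in s$. The midrange is $B(j-i)+3y_j+1-\xi_j$, independently of $\sigma$. The combination vanishes for $x\notin M$. For $x\in M$ it equals
$$\mu_2\big(|\zeta+1|-2|\zeta|+|\zeta-1|\big)=2\mu_2\max\{1-|\zeta|,0\},$$
where $\zeta=3(x-y_j)-B(j-i)-(1-\xi_j)$. This is $2\mu_2\xi_j$ if $i=j$ and $x=y_j$, and zero otherwise. ∎

The case $q=1$ supplies patches. For the regular sets, take each block $H$ and each $H$-chain, and split the chain's regular members by the parity of their size. Regular members are consecutive in the chain, and each has at least three items outside $H$. So each nonempty half has the form in Lemma 7, with all $z_j,z'_j$ outside $H$.

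For a member $A_j$ with $c(A_j)\in H$, set $y_j=c(A_j)$, which lies in $M$. For the other members, set $\xi_j=0$. Every regular set $A$ now has one free coefficient, which favors $c(A)$ on $A$ and affects only subsets of $A$. Choose these coefficients in order of decreasing $|A|$, each large enough to select $c(A)$. The total cost is $O(2^N/\sqrt N)$, and Lemma 2 applies. ∎

**Proof of Corollary 1.** In case 1, $\psi$ is a function of $t$ plus a function of $(a,b)$. Predictions maximize a fixed score, and so have error at least $1/2$ on the parity rule with uniformly random $T$. In case 2, no monomial involves all three variables, so $\psi$ is curved additive and Theorem 1 applies. In case 3, $\psi$ is coupled and Theorem 2 applies. ∎

### B.4. Upper bound in Theorem 3

We first find few orderings of $\mathcal X$ such that every nonempty set is an interval in one of them. A set of size $d$, with $1\le d\le2N/3$, is an interval in a random ordering with probability
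$$\frac{N-d+1}{\binom Nd}\ge\frac{N^{3/2}}{3\cdot2^N}.$$
Hence $\lceil6\cdot2^N\log N/N^{3/2}\rceil$ random orderings miss at most $2^N/N^2$ such sets in expectation. At most $2^Ne^{-N/18}$ sets are larger than $2N/3$. Adding one ordering for each remaining set gives $p=O(2^N\log N/N^{3/2})$ orderings in total.

If $A$ is an interval in an ordering, then $e_A(s)$ depends only on the first and last items of $s$ in that ordering. The array in Eq. (2) can therefore be written as
$$\sum_{i=0}^{p}h_i(x)\,\Gamma_i\big(\mathrm{first}_i(s),\mathrm{last}_i(s)\big).$$
Here the term $i=0$ uses any ordering, with $h_0(x)=-x^2$ and $\Gamma_0=1$.

Choose $f_i$ increasing along ordering $i$, so that the positive differences $f_i(x')-f_i(x)$ are distinct over all $i,x,x'$. Define $w$ to equal $\Gamma_i(x,x')$ in a small neighborhood of each such difference. For small $\delta$, the scores $f_i+\delta h_i$ and $f_i$, with coefficients $1/\delta$ and $-1/\delta$, produce exactly the $i$-th term. The dimension is $2p+2$. ∎
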